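\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\LE}{\textup{LE-}\ensuremath{\mathcal{ALC}}}
\newcommand{\LEI}{\textup{LE-}\ensuremath{\mathcal{ALCI}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\up}{\widehat{K}}
\newcommand{\AND}{\mathbin{\&}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\Suf}{\mathsf{Suf}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\coNEXP}{\textup{coNExpTime}}
\newcommand{\fakeparagraph}[1]{\par\smallskip\noindent\textit{#1}\ \ }

\title{Conjunctive Queries in Lattice-based Description Logic:\\
Complexity over Acyclic TBoxes and\\ Undecidability with Two Invertible Roles}
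\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description logic \LE{} is interpreted on enriched formal contexts, and atomic queries over its ABoxes can be answered in polynomial time from one tableau model. We determine the complexity of conjunctive queries and their unions, for which universal models need not exist. Over knowledge bases with acyclic TBoxes, entailment is decidable and agrees with entailment over finite models. Given at least one modal role, it is $\Pi^p_2$-complete if the TBox is empty or there is at most one role of each kind (box and diamond), and \coNEXP-complete otherwise. When the TBox, a query without individual names, and the finite set of concepts allowed in the data are fixed, entailment is in P or coNP-complete. Adding inverse roles keeps ABox consistency in P, and with a single role query entailment stays $\Pi^p_2$-complete. With two invertible roles, however, entailment of one fixed negation-free query with three atoms is undecidable, over all models and over finite ones, without any TBox.
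\end{abstract}

\section{Introduction}\label{sec:intro}

Ontology-mediated query answering asks which answers to a database query are certain, given incomplete data and background knowledge in a description logic. Its standard query languages are the conjunctive queries (CQs) and their unions (UCQs) \cite{BCLW}. Their existential variables range over all elements of a model, including those that the data do not name.

The lattice-based description logic \LE{} of van der Berg et al.\ \cite{BDGMPP} describes the objects, features and concepts of Formal Concept Analysis \cite{GW}, with the modal operators of \cite{CFPPTW,rough}. Manoorkar and Wang \cite{MW} began the study of query answering in this logic. They showed that a single tableau model answers all relationship, membership and subsumption queries over the vocabulary of an ABox, and they treated several negative and separation queries. They asked for universal models for further kinds of queries, and proposed studying a counterpart of $\mathcal{ALCI}$, which has inverse roles. A fuzzy version of the logic was developed in \cite{DM}. To our knowledge, even the decidability of CQ entailment has been open.

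The difficulty is that the semantics hides a disjunction. If a concept has no object, then it is the least concept, and so \emph{every} feature describes it. A model can therefore omit an anonymous object of the tableau, but only by making other positive facts true. These facts may force further omissions, and the question is whether this process can be controlled.

In this paper, we show that it can be controlled in \LE{}, and that it cannot once there are two roles with inverses. We write \LEI{} for the logic with inverses. Both CQ and UCQ entailment are complete for the following classes (Theorems~\ref{thm:complexity} and~\ref{thm:undec}). The incidence relation $I$ is not counted as a role, and there is at least one role.

\begin{center}
\begin{tabular}{llcc}
\hline
logic & roles & no TBox & acyclic TBox\\
\hline
\LE & at most one of each kind & $\Pi^p_2$ & $\Pi^p_2$\\
\LE & at least two of some kind & $\Pi^p_2$ & \coNEXP\\
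\LEI & one & $\Pi^p_2$ & $\Pi^p_2$\\
\LEI & at least two & r.e. & r.e.\\
\hline
\end{tabular}
\end{center}

The undecidable query only asks whether a given object $b$ and feature $y$ are joined by a walk of length three:
\begin{equation}\label{eq:q3}
q_3=\exists x\,\exists a\,(b\,I\,x\AND a\,I\,x\AND a\,I\,y).
\end{equation}
In the decidable cases, a finite family of finite models takes the place of the universal model (Theorem~\ref{thm:small}). For \LE{} we also obtain a P/coNP dichotomy in data complexity, for queries without individual names and data over a fixed finite set of concepts (Theorem~\ref{thm:data}).

Other tractable description logics are known to have undecidable query problems. Those results use role chain axioms \cite{KRH}, or TBoxes together with negation or inequality in the query \cite{GIKK,MO}. Ours uses no TBox or role axioms, and the query is positive. Several of our tools come from elsewhere. The truth lemma for our models is the argument of algebraic cut elimination \cite{OT,GJ}, developed for lattice-based logics in \cite{GJLPT}. Sets of models that are jointly universal appear in \cite{DNR}, and hardness through case distinctions in \cite{Schaerf}. The dichotomy follows the route of \cite{BCLW}. The simulation of a machine at the two ends of a word is inspired by Kunc's solution of Conway's problem \cite{Kunc} and its game version \cite{JO}. Supplying partial matches in the ABox so that one CQ behaves like a union is a known device; see, for example, \cite{MO}.

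\emph{Structure of the paper.} Section~\ref{sec:prelim} fixes the logics and the queries. Section~\ref{sec:dec} constructs small models and settles the decidable cases. Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

In this section, we recall the semantics and the language from \cite{BDGMPP,MW}, in a notation that treats the two kinds of roles uniformly.

\subsection{Enriched formal contexts}

A \emph{formal context} $(A,X,I)$ has nonempty sets $A$ of objects and $X$ of features, and a relation $I\subseteq A\times X$. For $r\subseteq A\times X$, the \emph{$r$-row} of $a$ is $\{x\mid a\,r\,x\}$ and the \emph{$r$-column} of $x$ is $\{a\mid a\,r\,x\}$. A set of features (resp.\ objects) is \emph{stable} if it is an intersection of $I$-rows (resp.\ $I$-columns). The empty intersection is allowed, so $X$ and $A$ are stable.

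A \emph{formal concept} consists of a set of objects, its \emph{extent}, and a set of features, its \emph{intent}, each comprising exactly the elements that are $I$-related to all members of the other. The extents and intents are precisely the stable sets. Ordered by inclusion of extents, the formal concepts form a complete lattice with bounds $\bot$ and $\top$. Meets intersect extents, and joins intersect intents. In lattice expressions, an object $a$ stands for the concept whose intent is its $I$-row, and a feature $x$ for the concept whose extent is its $I$-column. Thus $a\le c$ iff $a$ is in the extent of $c$, $c\le x$ iff $x$ is in the intent of $c$, and $a\le x$ iff $a\,I\,x$. We will often use that
\begin{equation}\label{eq:witness}
\text{every $c\ne\bot$ has a nonempty extent, and every $c\neq\top$ has a nonempty intent.}
\end{equation}

A relation $r\subseteq A\times X$ is \emph{$I$-compatible} if all its rows and columns are stable. An \emph{enriched formal context} is a formal context with a family of such relations. The concept $\dia r c$ has as intent the intersection of the $r$-rows of the objects $a\le c$. The concept $[r]c$ has as extent the intersection of the $r$-columns of the features $x\ge c$. Compatibility gives
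\[
\dia r c\le d\iff c\le[r]d,\qquad\qquad a\,r\,x\iff \dia r a\le x .
\]
In particular, $\dia r$ preserves all joins and $[r]$ preserves all meets. For a word $w=r_1\cdots r_n$ we put
\[
c\cdot w=\dia{r_n}\cdots\dia{r_1}c,\qquad [w]d=[r_1]\cdots[r_n]d,
\]
so that $c\cdot w\le d$ iff $c\le[w]d$. The empty word is $\varepsilon$.

\subsection{The description logics \LE{} and \LEI}

Fix a finite nonempty set $\Sigma=\Sigma_\Box\cup\Sigma_\Diamond$ of \emph{roles}. Concepts are given by
\[
C::=D\mid C\wedge C\mid C\vee C\mid [r]C\ \ (r\in\Sigma_\Box)\mid \dia rC\ \ (r\in\Sigma_\Diamond),
\]
where $D$ is a concept name. In \LE{} the sets $\Sigma_\Box$ and $\Sigma_\Diamond$ are disjoint. We write $a\,r\,x$ also for the assertion $xR_\Diamond a$ of \cite{MW}. We define \LEI{} by taking $\Sigma_\Box=\Sigma_\Diamond=\Sigma$. Thus the converse of each box role is available as a diamond role, and vice versa. This is the situation $R_\Box=R_\Diamond^{-1}$ of rough concepts \cite{rough}.

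An \emph{ABox} $\A$ is a finite set of \emph{atoms} $b\,I\,y$, $b\,r\,y$, $b:C$, $y::C$ and negations of atoms, where $b$ is an object name and $y$ a feature name. An \emph{acyclic TBox} is a finite set of definitions $D\equiv C$ in which no name is defined twice or depends on itself. A \emph{knowledge base} $\K$ consists of an ABox and an acyclic TBox.

An \emph{interpretation} $\M$ is an enriched formal context with one relation for each role, together with values for the individual names and concept names. Distinct names may have the same value. Compound concepts are evaluated in the concept lattice. The atom $b:C$ means $b^\M\le C^\M$, and $y::C$ means $C^\M\le y^\M$. Roles that a construction does not mention can be interpreted as $I$.

The \emph{mirror image} of a definition or argument exchanges objects with features, $\wedge$ with $\vee$, boxes with diamonds, and $\top$ with $\bot$, and reverses words and the lattice order.

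\subsection{Conjunctive queries}

A \emph{CQ} is the existential closure of a conjunction of atoms, in which object and feature variables may occur in place of names. We write $\AND$ for this conjunction. A \emph{UCQ} is a finite disjunction of CQs. We write $\K\models q$ if $q$ holds in every model of $\K$. A \emph{countermodel} is a model of $\K$ in which $q$ fails. Checking a certain answer to a query with free variables reduces to this problem by substitution.

Unfolding the definitions in the ABox and the query removes the TBox. Concepts may become exponentially long, but the number of distinct subconcepts, and hence the modal depth, stays linear in the size of the input. For a set $S$ of concepts, an \emph{$S$-homomorphism} between interpretations is a map on objects and features that preserves the individual names under consideration, the relations, and the atoms $a:C$ and $x::C$ for $C\in S$. It preserves all UCQs over these names and concepts.

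\section{Conjunctive query answering over \LE{} knowledge bases}\label{sec:dec}

In this section, we treat \LE{} with any number of roles and \LEI{} with one role. We first construct small models and then prove matching lower bounds.

\subsection{Small models}\label{ssec:small}

\begin{theorem}\label{thm:small}
Let $\K$ be a knowledge base with an acyclic TBox and $q$ a UCQ, of total size $n$, in \LE{} or in \LEI{} with one role. Let $S$ be the set of subconcepts of the unfolded ABox and query. For every model $\M$ of $\K$ there is a model $\N$ of $\K$ with at most $2^{O(n)}$ elements and an $S$-homomorphism $\N\to\M$. The bound is polynomial in $n$ if the TBox is empty or $|\Sigma_\Box|,|\Sigma_\Diamond|\le1$.
\end{theorem}

We will record a finite set of inequalities that hold in $\M$ and build $\N$ from them. Lemmas~\ref{lem:model}--\ref{lem:hom} hold in both logics, for any number of roles. Fix an unfolded ABox $\A$, a finite subconcept-closed set $S$ containing its concepts, and a finite set of individual names containing those of $\A$ and $q$.

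A \emph{left symbol} is a member of $S$, an object name, or $\top$. A \emph{right symbol} is a member of $S$, a feature name, or $\bot$. A \emph{left string} $\alpha=(p,u)$ consists of a left symbol and a word over $\Sigma$, and has the value $\alpha^\M=p^\M\cdot u$. A \emph{right string} $\xi=(v,t)$ consists of a word and a right symbol, and has the value $\xi^\M=[v]t^\M$. Symbols are identified with strings whose word is empty, and juxtaposition denotes concatenation. A \emph{sequent} is a triple $\alpha\xi=(p,uv,t)$. It is \emph{true} in $\M$ if $\alpha^\M\le\xi^\M$, which does not depend on where the word is split. The \emph{sequents of} the atoms $\alpha\,I\,\xi$, $\alpha\,r\,\xi$, $\alpha:C$ and $\xi::C$ are $\alpha\xi$, $\alpha r\xi$, $\alpha C$ and $C\xi$, respectively.

\begin{definition}
The \emph{axioms} are the sequents $(D,\varepsilon,D)$ for concept names $D\in S$ and the sequents of the atoms $b\,I\,y$ and $b\,r\,y$ in $\A$. The \emph{rules} are the following and their mirror images, with all concepts in $S$:
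\[
\frac{C_i\,\xi}{(C_1\wedge C_2)\,\xi}\qquad
\frac{C_1\,\xi\quad C_2\,\xi}{(C_1\vee C_2)\,\xi}\qquad
\frac{C\,\xi}{([r]C)\,r\xi}\qquad
\frac{C\,r\xi}{(\dia rC)\,\xi}\qquad
\frac{C\,\xi}{b\,\xi}\ \text{ if }(b:C)\in\A .
\]
The last rule and its mirror image are the \emph{name rules}. A set of sequents is \emph{closed} if it contains the axioms and is closed under the rules.
\end{definition}

In every model of $\A$, the axioms are true and the rules preserve truth.

A sequent $(p',w',t')$ is a \emph{factor} of $(p,w,t)$ if $w=w_1w'w_2$, where $p'=\top$ or $(p',w_1)=(p,\varepsilon)$, and where $t'=\bot$ or $(w_2,t')=(\varepsilon,t)$. This relation is transitive, and a sequent with a true factor is true. For a set $K$ of sequents, $\up$ is the set of sequents that have a factor in $K$.

The \emph{final parts} of $\alpha=(p,u)$ are $\alpha$ itself and the strings $(\top,u')$ with $u'$ a suffix of $u$. They form a chain under the relation of being a final part, with $\alpha$ as its greatest member. The \emph{initial parts} of a right string are defined by mirror image. Comparing the position of a factor with the point where $\alpha$ meets $\xi$ shows that
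\begin{equation}\label{eq:factors}
\begin{minipage}{0.85\textwidth}
the factors of $\alpha\xi$ are the factors of $\alpha\bot$, the factors of $\top\xi$, and the sequents $\alpha'\xi'$ with $\alpha'$ a final part of $\alpha$ and $\xi'$ an initial part of $\xi$.
\end{minipage}
\end{equation}

\fakeparagraph{From sequents to an interpretation.}
Let $W$ be a finite set of sequents containing all those with the empty word, and let $K\subseteq W$ be such that $\up$ is closed. Put
\[
\Pre(W)=\{\alpha\mid \alpha\xi\in W\text{ for some }\xi\},\qquad
\Suf(W)=\{\xi\mid \alpha\xi\in W\text{ for some }\alpha\}.
\]
A left string $\alpha$ is \emph{dead} if $\alpha\bot\in\up$, and a right string $\xi$ is \emph{dead} if $\top\xi\in\up$. The other strings are \emph{live}.

The objects of $\N(W,K)$ are the live members of $\Pre(W)$, the object names, and $\top$. Its features are the live members of $\Suf(W)$, the feature names, and $\bot$. Names denote themselves. A relational atom holds iff its sequent is in $\up$. A concept name $D\in S$ has as intent the set of features $\xi$ with $D\xi\in\up$.

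\begin{lemma}\label{lem:model}
$\N=\N(W,K)$ is an interpretation that satisfies the unnegated assertions of $\A$. If an atom about elements of $\N$ and concepts in $S$ holds in $\N$, then its sequent is in $\up$.
\end{lemma}

\begin{proof}
Let $\alpha$ be any live left string, and let $\alpha^*$ be its greatest final part in $\Pre(W)$. This exists since $\top\in\Pre(W)$. It is live, since $\alpha^*\bot$ is a factor of $\alpha\bot$, and so it is an object. For every right string $\xi$,
\begin{equation}\label{eq:head}
\alpha\xi\in\up\iff\alpha^*\xi\in\up .
\end{equation}
Indeed, $\alpha^*\xi$ is a factor of $\alpha\xi$. Conversely, consider a factor of $\alpha\xi$ in $K$. It is not a factor of $\alpha\bot$. By \eqref{eq:factors}, it is a factor of $\top\xi$, or it is $\alpha'\xi'$ with $\alpha'$ a final part of $\alpha$ lying in $\Pre(W)$. In both cases it is a factor of $\alpha^*\xi$. The mirror image of \eqref{eq:head} holds for live right strings.

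For any left string $\alpha$, the set of features $\xi$ with $\alpha\xi\in\up$ is stable: it consists of all features if $\alpha$ is dead, and is the $I$-row of $\alpha^*$ otherwise. Let $\lambda(\alpha)$ be the concept with this intent, and define $\rho(\xi)$ by mirror image. The $r$-row of an object $\alpha$ is the intent of $\lambda(\alpha r)$, and the $r$-column of a feature $\xi$ is the extent of $\rho(r\xi)$. Hence $\N$ is an interpretation, with $D^\N=\lambda(D)$.

For arbitrary strings we have
\begin{equation}\label{eq:lr}
\lambda(\alpha)\le\rho(\xi)\iff\alpha\xi\in\up,\qquad
\dia r\lambda(\alpha)=\lambda(\alpha r),\qquad [r]\rho(\xi)=\rho(r\xi).
\end{equation}
Both sides of the equivalence hold if $\alpha$ or $\xi$ is dead. Otherwise, by \eqref{eq:head}, both say that $\alpha^*\,I\,\xi^*$. For a feature $\xi$ we have $[r]\xi=\rho(r\xi)$, so $\dia r\lambda(\alpha)\le\xi$ iff $\alpha r\xi\in\up$. This proves the first equation, and the second is its mirror image.

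By \eqref{eq:lr}, closure under the five displayed rules gives
\begin{gather*}
\lambda(C_1\wedge C_2)\le\lambda(C_1)\wedge\lambda(C_2),\qquad
\lambda(C_1\vee C_2)\le\lambda(C_1)\vee\lambda(C_2),\\
\lambda([r]C)\le[r]\lambda(C),\qquad
\lambda(\dia rC)\le\dia r\lambda(C),\qquad
\lambda(b)\le\lambda(C)\ \text{ for }(b:C)\in\A.
\end{gather*}
The mirror inequalities hold for $\rho$, and the axioms give $\lambda(D)\le\rho(D)$. By induction,
\[
\lambda(C)\le C^\N\le\rho(C)\qquad(C\in S).
\]
So $b=\lambda(b)\le C^\N$ whenever $(b:C)\in\A$. Moreover, $\alpha\le C^\N$ implies $\lambda(\alpha)\le\rho(C)$, that is, $\alpha C\in\up$. Features are treated by mirror image, and the relational assertions hold by the axioms.
\end{proof}

\fakeparagraph{From a model to sequents.}
We next choose $K$ according to a given model of $\A$.

\begin{definition}
A \emph{window} is a finite set $W$ of sequents that contains the axioms and all sequents with the empty word, and satisfies the following conditions and their mirror images, for concepts in $S$.
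\begin{enumerate}
\item[(W1)] If $C\xi\in W$, then $b\xi\in W$ for each object name $b$, and $C'\xi\in W$ for each meet or join $C'$ with immediate subconcept $C$.
\item[(W2)] If $C\xi\in W$, then $([r]C)\,r\xi\in W$.
\item[(W3)] If $C\,r\xi\in W$ or $\top\,r\xi\in W$, then $(\dia rC)\,\xi\in W$.
\end{enumerate}
For a model $\M$ of $\A$, let $K_0$ consist of the sequents of $W$ that are true in $\M$ and contain at most one individual name. The set $K(\M,W)$ consists of $K_0$, the axioms, and the conclusions of name rules with premise in $K_0$.
\end{definition}

\begin{lemma}\label{lem:closed}
If $W$ is a window and $K=K(\M,W)$, then $K\subseteq W$, all members of $\up$ are true in $\M$, and $\up$ is closed.
\end{lemma}

\begin{proof}
The first two claims follow from (W1) and the soundness of the rules. They imply that every member of $K$ with at most one name is in $K_0$, so $K$ is closed under the name rules.

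Consider one of the five displayed rules, with its premises in $\up$. If $\top\xi\in\up$, then so is the conclusion. Assume otherwise. Then a premise $C\xi$ has a factor $C\xi'\in K$ with $\xi'$ an initial part of $\xi$.

\textbf{Meet, box and name rules.} Apply the same rule to this factor. The result is a factor of the conclusion, and it is in $K$ by (W1), (W2) or closure under the name rules.

\textbf{Join rule.} We have $C_1\xi_1,C_2\xi_2\in K$ for initial parts $\xi_1,\xi_2$ of $\xi$. Say $\xi_1$ is an initial part of $\xi_2$. Then $C_1\xi_2$ is true, and hence so is $(C_1\vee C_2)\xi_2$. This sequent is in $W$ by (W1) applied to $C_2\xi_2$, so it is in $K$.

\textbf{Diamond rule.} The premise $C\,r\xi$ has a factor in $K$ of the form $C\,r\xi'$, $\top\,r\xi'$ or $C\bot$, with $\xi'$ an initial part of $\xi$. In the first two cases $(\dia rC)\xi'$ is true, and it is in $W$ by (W3). In the third case $(\dia rC)\bot$ is true, and it is in $W$ because its word is empty. So the conclusion has a factor in $K$.

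The remaining rules are mirror images of these.
\end{proof}

Call $W$ \emph{adequate} for $\M$ if, with respect to $K(\M,W)$, every $\alpha\in\Pre(W)$ with $\alpha^\M=\bot$ is dead and every $\xi\in\Suf(W)$ with $\xi^\M=\top$ is dead.

\begin{lemma}\label{lem:hom}
Let $W$ be a window adequate for a model $\M$ of $\A$, and let $K=K(\M,W)$ and $\N=\N(W,K)$. There is a name-preserving map $h:\N\to\M$ that sends every atom whose sequent is in $\up$ to an atom true in $\M$. Consequently, $h$ is an $S$-homomorphism and $\N$ is a model of $\A$.
\end{lemma}

\begin{proof}
Send names to their values, $\top$ to any object, and $\bot$ to any feature. Every other object $\alpha$ is live, so $\alpha^\M\ne\bot$, and by \eqref{eq:witness} we can choose $h(\alpha)$ in the extent of $\alpha^\M$. Treat features by mirror image. In all cases $h(\alpha)\le\alpha^\M$ and $\xi^\M\le h(\xi)$.

If $\alpha r\xi\in\up$, then this sequent is true, so $\dia rh(\alpha)\le\dia r\alpha^\M\le\xi^\M\le h(\xi)$, which means $h(\alpha)\,r\,h(\xi)$. The other three kinds of atoms are treated in the same way. By Lemma~\ref{lem:model}, $h$ is an $S$-homomorphism. An atom negated in $\A$ fails in $\M$, and therefore fails in $\N$.
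\end{proof}

It remains to find an adequate window. Enlarging $W$ to record that some string has value $\bot$ creates new strings through (W2) and (W3), and these may again have value $\bot$. The next two lemmas give two different ways to stop this growth.

\begin{lemma}\label{lem:paths}
In \LE{} there is a window that is adequate for every model of $\A$, and whose size obeys the bounds of Theorem~\ref{thm:small}.
\end{lemma}

\begin{proof}
Define sets of words over $\Sigma_\Box$ by
\begin{gather*}
\Path_\Box(D)=\Path_\Box(\dia rC)=\{\varepsilon\},\qquad
\Path_\Box([r]C)=\{\varepsilon\}\cup r\,\Path_\Box(C),\\
\Path_\Box(C_1\wedge C_2)=\Path_\Box(C_1\vee C_2)=\Path_\Box(C_1)\cup\Path_\Box(C_2),\\
\Path_\Box(b)=\Path_\Box(\top)=\{\varepsilon\}\cup\Sigma_\Box\cup\textstyle\bigcup_{C\in S}\Path_\Box(C).
\end{gather*}
All these sets are closed under prefixes, and $\Path_\Box(\top)$ is also closed under suffixes. Define $\Path_\Diamond(t)\subseteq\Sigma_\Diamond^*$ by mirror image, and let
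\[
W=\{(p,\beta\delta,t)\mid\beta\in\Path_\Box(p),\ \delta\in\Path_\Diamond(t)\}.
\]
This set contains the axioms and the sequents with the empty word, and (W1) and (W2) are immediate. In (W3), the word $\beta\delta$ begins with a letter of $\Sigma_\Diamond$. As $\Sigma_\Box$ and $\Sigma_\Diamond$ are disjoint, $\beta=\varepsilon$. So (W3) holds because $\Path_\Diamond(t)$ is closed under suffixes. The mirror conditions follow by symmetry.

If $\alpha\in\Pre(W)$, then $\alpha\bot\in W$, because $\Path_\Box(p)$ and $\Path_\Diamond(\bot)$ are closed under prefixes and the latter contains every $\Path_\Diamond(t)$. If moreover $\alpha^\M=\bot$, then $\alpha\bot\in K(\M,W)$. Together with its mirror image, this gives adequacy.

Apart from $\varepsilon$ and single letters, each word of $\Path_\Box(\top)$ is read along a path in the acyclic graph of subconcepts. There are $2^{O(n)}$ such paths. If the TBox is empty, they are paths in the syntax trees of the input, so there are $O(n^2)$ words. If $|\Sigma_\Box|\le1$, there are $O(n)$ words. The same bounds hold for $\Path_\Diamond(\bot)$.
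\end{proof}

\begin{lemma}\label{lem:gap}
In \LEI{} with one role $r$, every model $\M$ of $\A$ has an adequate window of size polynomial in $n$.
\end{lemma}

\begin{proof}
Let $d(C)$ be the modal depth of $C$, and let $d$ be its maximum on $S$ (zero if $S$ is empty). Give individual names depth $d$, and give $\top$ and $\bot$ depth $0$. For every $j\ge1$, the set
\[
W_j=\{(p,r^i,t)\mid i\le j+d(p)+d(t)\}
\]
is a window, directly from the definition. The \emph{threshold} of a left symbol $p$ is the least $i$ with $p^\M\cdot r^i=\bot$, if there is one. Thresholds of right symbols are defined by mirror image. Let $m$ be the number of left symbols plus the number of right symbols. The intervals $(j,j+2d]$ for $j=1,1+2d,\dots,1+2md$ are pairwise disjoint, so one of them contains no threshold. Fix this $j$.

Let $\alpha=(p,r^i)\in\Pre(W_j)$ have value $\bot$. Since $i\le j+2d$, the threshold $i_0$ of $p$ satisfies $i_0\le j$. Then $(p,r^{i_0},\bot)$ is in $K(\M,W_j)$ and is a factor of $\alpha\bot$, so $\alpha$ is dead. Right strings are treated by mirror image.
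\end{proof}

Theorem~\ref{thm:small} follows from Lemmas~\ref{lem:hom}--\ref{lem:gap}, with each defined concept name interpreted by its definition. Since $S$-homomorphisms preserve $q$, the model $\N$ is a countermodel whenever $\M$ is.

\begin{corollary}\label{cor:fc}
Under the assumptions of Theorem~\ref{thm:small}, $\K\models q$ iff $q$ holds in all models of $\K$ within the stated size bound. In particular, entailment and entailment over finite models coincide.
\end{corollary}

\subsection{Combined complexity}\label{ssec:comb}

\begin{theorem}\label{thm:complexity}
Consider \LE{} with any fixed nonempty set of roles, or \LEI{} with one role. Both CQ and UCQ entailment are
\begin{enumerate}
\item $\Pi^p_2$-complete over ABoxes;
\item $\Pi^p_2$-complete over knowledge bases with acyclic TBoxes, if $|\Sigma_\Box|,|\Sigma_\Diamond|\le1$;
\item \coNEXP-complete over knowledge bases with acyclic TBoxes, otherwise.
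\end{enumerate}
The $\Pi^p_2$ lower bound holds for ABoxes without negation or compound concepts.
\end{theorem}

\fakeparagraph{Upper bounds.}
To refute entailment, guess an interpretation within the bound of Corollary~\ref{cor:fc}. Stability, compatibility and satisfaction of $\K$ can be checked in time polynomial in its size and $n$. It remains to check that no assignment satisfies $q$. This is a coNP test in cases 1 and 2, and takes exponential time in case 3.

\fakeparagraph{An intermediate problem.}
A \emph{choice instance} consists of a finite relational structure $\mathfrak D$ with domain $V\supseteq\{0,1\}$ and relations of positive arity, a set $U\subseteq V$, a number $k\ge1$, and an ordinary conjunctive query $\theta$. The query has no constants or equalities, and uses the relations of $\mathfrak D$ and one further symbol $G$ of arity $k+1$. The instance is \emph{positive} if, for every $\chi:U^k\to\{0,1\}$, the query $\theta$ holds in $\mathfrak D$ with $G$ read as the graph of $\chi$.

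\begin{lemma}\label{lem:choice}
Deciding whether a choice instance is positive is (a) coNP-hard for $k=1$, a fixed signature and a fixed $\theta$; (b) $\Pi^p_2$-hard for $k=1$; (c) \coNEXP-hard for $U=\{0,1\}$.
\end{lemma}

\begin{proof}
(a) Given a 3-CNF formula, let $U$ be its set of variables. For each clause, put the tuple $(v_1,e_1,v_2,e_2,v_3,e_3)$ of its variables and their falsifying values into a relation $P$. Let $\theta$ say that some tuple of $P$ satisfies $G(v_i,e_i)$ for $i=1,2,3$. The instance is positive iff the formula is unsatisfiable.

For (b) and (c), let $\mathfrak D$ contain the graph of NAND and the unary relation $\{1\}$. With one variable for each gate, a conjunctive query can then say that a given Boolean formula is true.

(b) Given $\forall v_1\dots v_m\exists\bar z\,\varphi$, let $U=\{v_1,\dots,v_m\}$ and add the unary relations $P_i=\{v_i\}$. Let $\theta$ assert $P_i(s_i)$ and $G(s_i,e_i)$ for all $i$, and the truth of $\varphi(\bar e,\bar z)$.

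(c) Oracle 3-satisfiability is NExpTime-complete \cite{BFL}. It asks, for a Boolean formula $\varphi$, whether some $\chi:\{0,1\}^k\to\{0,1\}$ makes $\varphi(\bar z,u_1,u_2,u_3,\chi(u_1),\chi(u_2),\chi(u_3))$ true for all bits $\bar z$ and all $u_1,u_2,u_3\in\{0,1\}^k$. Let $\theta$ assert $G(u_i,e_i)$ for $i=1,2,3$ and the truth of $\neg\varphi(\bar z,u_1,u_2,u_3,e_1,e_2,e_3)$.
\end{proof}

\fakeparagraph{The reduction.}
We translate a choice instance into an ABox $\A$ and a CQ $q$, using one role $r$. The \emph{markers} are the relation symbols of $\mathfrak D$ and three new symbols $V,G_0,G_1$. The feature names are $z$, a name $m_P$ for each marker $P$, and names $y_{i,e}$, where $e\in V$ and $i$ ranges from $1$ to the greatest arity of a symbol, including $G$. The ABox contains
\[
z::Y_0,\qquad m_P::M_P,\qquad y_{i,e}::Y_i .
\]
We call these concept names \emph{tags}. For a tuple $\bar e=(e_1,\dots,e_l)$, put $\ulcorner P,\bar e\urcorner=\{m_P,y_{1,e_1},\dots,y_{l,e_l}\}$. The remaining assertions relate each object name below to the listed features.
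\begin{center}
\begin{tabular}{lll}
\hline
object & related by $I$ to & related by $r$ to\\
\hline
$o_e$, for $e\in V$ & $m_V$ and all $y_{i,e}$ & \\
$o_{P,\bar e}$, for $\bar e\in P^{\mathfrak D}$ & $\ulcorner P,\bar e\urcorner$ & \\
$b_u$, for $u\in U^k$ & $\ulcorner G_0,u0\urcorner$ & $\ulcorner G_1,u1\urcorner$\\
$d_0$ & $\bigcup_{u\in U^k}\ulcorner G_0,u1\urcorner$ & $z$\\
$d_1$ & $\bigcup_{u\in U^k}\ulcorner G_1,u0\urcorner$ & \\
\hline
\end{tabular}
\end{center}
For object variables $c,v_1,\dots,v_l$, let
\[
\tau_P(c;v_1,\dots,v_l)=\exists x\,(x::M_P\AND c\,I\,x)\AND
\mathop{\&}_{i=1}^{l}\exists x_i\,(x_i::Y_i\AND c\,I\,x_i\AND v_i\,I\,x_i).
\]
To obtain $q$, regard each variable $v$ occurring in an atom of $\theta$ as an object variable, and add the conjunct $\exists x\,(x::M_V\AND v\,I\,x)$. Replace each atom $P(\bar v)$ with $P\neq G$ by $\exists c\,\tau_P(c;\bar v)$, and each atom $G(\bar v)$ by
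\begin{equation}\label{eq:G}
\exists c\,\exists c'\,\exists x\,\bigl(\tau_{G_0}(c;\bar v)\AND c\,r\,x\AND x::Y_0\AND\tau_{G_1}(c';\bar v)\bigr).
\end{equation}

\begin{lemma}\label{lem:reduction}
$\A\models q$ iff the choice instance is positive.
\end{lemma}

\begin{proof}
Suppose the instance is positive, and take a model of $\A$. Put $\chi(u)=0$ if $b_u\,r\,z$ holds, and $\chi(u)=1$ otherwise. We claim that \eqref{eq:G} holds of the objects $o_e$ corresponding to the tuple $(u,\chi(u))$. If $\chi(u)=0$, take $c=b_u$ and $c'=d_1$. If $\chi(u)=1$, the $r$-row of $b_u$ is stable and omits $z$, so it is contained in the $I$-row of some object. Take that object as $c'$, and $c=d_0$. Hence $e\mapsto o_e$ turns a match of $\theta$ for $\chi$ into a match of $q$.

Conversely, suppose that $\theta$ fails for $\chi$. We build a countermodel in which each object $a$ carries a set $f(a)$ of feature names. The objects are:
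\begin{itemize}
\item those in the table, with $f$ given by its middle column;
\item an object $b_u'$ with $f(b'_u)=\ulcorner G_1,u1\urcorner$, whenever $\chi(u)=1$;
\item for each tag $H$, an object $a_H$ carrying the feature names tagged by $H$;
\item an object $o$ with $f(o)=\emptyset$.
\end{itemize}
Let the roles act partially on the objects. Put $b_u*r=b'_u$ if $\chi(u)=1$, and leave $b_u*r$ undefined if $\chi(u)=0$. Put $d_0*r=a_{Y_0}$, and let every other transition lead to $o$. The features are the pairs $(w,x)$ of a word $w\in\Sigma^*$ and a feature name $x$, and $x$ denotes $(\varepsilon,x)$. For $s\in\Sigma$ define
\[
a\,I\,(w,x)\iff a*w\text{ is undefined or }x\in f(a*w),\qquad
a\,s\,(w,x)\iff a\,I\,(sw,x).
\]
The $s$-row of $a$ is the set of all features or the $I$-row of $a*s$, and every $s$-column is an $I$-column. So the roles are $I$-compatible. Interpret each tag $H$ by the concept of $a_H$. Its intent consists exactly of the named features tagged by $H$. This is a model of $\A$.

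Suppose $q$ has a match. All its feature variables are tagged, so they take named features as values. A variable of $\theta$ is sent to an object carrying $m_V$ and some $y_{i,e}$, which must be $o_e$. For the objects corresponding to a tuple $\bar e$, the formula $\tau_P$ holds of $c$ iff $\ulcorner P,\bar e\urcorner\subseteq f(c)$. If $P$ is a relation of $\mathfrak D$, this forces $\bar e\in P^{\mathfrak D}$. Now let \eqref{eq:G} hold for a tuple $(u,e)$. If $e=0$, then $u\in U^k$ and $c=b_u$, and $b_u\,r\,z$ forces $\chi(u)=0$. If $e\ne0$, then $c'=b'_u$, so $e=1=\chi(u)$. We have found a match of $\theta$ for $\chi$, a contradiction.
\end{proof}

For $k=1$ the reduction takes polynomial time. By Lemma~\ref{lem:choice}(b), this proves items 1 and 2 of Theorem~\ref{thm:complexity}.

\fakeparagraph{Generating the objects $b_u$ by a TBox.}
For item 3 we may assume, by mirror image, that there are two box roles $r_0=r$ and $r_1$. Let $U=\{0,1\}$, and identify bit strings with words over these roles. Only the assertions about the $b_u$ are exponentially many, and we replace them as follows.

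Add $x::N_x$ for each feature name $x$, where $N_x$ is a new concept name. Abbreviate $[r_0]C\wedge[r_1]C$ by $\boxdot C$. Iterations of $\boxdot$ have linear size when the intermediate concepts are named in an acyclic TBox. Add a concept name $E_0$ and the definitions $E_{j+1}\equiv[r_0]E_j\vee[r_1]E_j$ for $j<k$. For a single object name $b$, assert
\begin{align*}
&b:\boxdot^{i-1}[r_e]\boxdot^{k-i}\bigl(N_{y_{i,e}}\wedge[r]N_{y_{i,e}}\bigr)\qquad(1\le i\le k,\ e\in\{0,1\}),\\
&b:\boxdot^{k}\bigl(N_{m_{G_0}}\wedge N_{y_{k+1,0}}\wedge[r](N_{m_{G_1}}\wedge N_{y_{k+1,1}})\bigr),\qquad\qquad \neg(b:E_k).
\end{align*}

In any model, induction on $|u|\le k$ gives $b\cdot u\not\le E_{k-|u|}$. For $|u|=k$ the concept $b\cdot u$ is therefore not $\bot$, and it contains an object by \eqref{eq:witness}. That object satisfies all the assertions formerly made about $b_u$. Hence a positive instance yields entailment.

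For a negative instance, extend the countermodel of Lemma~\ref{lem:reduction}. Add objects $b_u$ for $|u|<k$, with $b_u*r_e=b_{ue}$, carrying none of the old feature names. Add untagged feature names $n_0,\dots,n_k$, where $n_j$ is carried exactly by the $b_u$ with $|u|>k-j$. Define the features and relations as before. Interpret $b$ as $b_\varepsilon$, $N_x$ as the concept of $x$, and $E_0$ as the concept of $n_0$.

We have $a\le[w]x$ iff $a\,I\,(w,x)$, and boxes preserve meets, so the unnegated assertions hold. Since transitions are undefined only at objects $b_u$ with $|u|=k$, we have $[r_e]n_j\le n_{j+1}$ for $j<k$. By induction $E_j\le n_j$. As $b_\varepsilon$ does not carry $n_k$, the assertion $\neg(b:E_k)$ holds. The proof that $q$ has no match is unchanged. Lemma~\ref{lem:choice}(c) now completes the proof of Theorem~\ref{thm:complexity}.\qed

\subsection{Data complexity}

\begin{theorem}\label{thm:data}
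In \LE{}, fix an acyclic TBox, a UCQ without individual names, and a finite set of concepts that ABoxes may use. Then entailment, with the ABox as input, is in P or is coNP-complete. The second case occurs for a CQ, the empty TBox, one role, and ABoxes without negation or compound concepts.
\end{theorem}

\begin{proof}
Hardness in the last claim follows from Lemmas~\ref{lem:choice}(a) and~\ref{lem:reduction}, since the query and the tags depend only on $\theta$ and the signature. The dichotomy is proved in Appendix~\ref{app:data}.
\end{proof}

\section{Conjunctive query answering over \LEI{} ABoxes}\label{sec:undec}

In this section, we allow several invertible roles. Consistency remains easy.

\begin{lemma}\label{lem:ptime}
Consistency of \LEI{} ABoxes is decidable in polynomial time.
\end{lemma}

\begin{proof}
Let $S$ be the set of subconcepts of $\A$, and let $K$ be the least closed set of sequents. Its members contain neither $\top$ nor $\bot$, so $\up=K$. If $K$ contains the sequent of an atom negated in $\A$, then $\A$ is inconsistent by soundness. Otherwise Lemma~\ref{lem:model} gives a model of $\A$, with $W$ consisting of $K$ and the sequents with the empty word.

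To bound $|K|$, follow one branch of a derivation from an axiom to its conclusion. The left symbol changes by passing to an immediate superconcept or, finally, to a name. These steps are determined by an occurrence of a concept name in a member of $S$ and at most one object name. Each step multiplies the word on the left by $r$, $r^{-1}$ or $1$ in the free group on $\Sigma$. The steps on the right are mirror images, and they commute with those on the left. So a member of $K$ is determined by an axiom, two occurrences and at most two names. Hence $K$ has polynomial size and can be computed by saturation.
\end{proof}

\begin{theorem}\label{thm:undec}
In \LEI{} with at least two roles, it is r.e.-complete to decide whether a given ABox entails the fixed query $q_3$ of \eqref{eq:q3}. Entailment of $q_3$ over finite models is also undecidable, and differs from entailment over all models. This holds already for ABoxes that differ from one another in a single assertion.
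\end{theorem}

The models of an ABox are axiomatized by a first-order sentence, with predicates for the extents and intents of its subconcepts. So entailment is r.e. For hardness, we will make the words $w$ with $\top\cdot w=\bot$ in a countermodel simulate a machine.

\subsection{Rules acting on one end of a word}

A deterministic \emph{queue automaton} has a finite set of states, a finite alphabet $\Gamma$, and a partial transition function $\delta$. If $\delta(s,c)=(s',h)$, with $c\in\Gamma$ and $h\in\Gamma^*$, it moves from the configuration $(s,cw)$ to $(s',wh)$. It \emph{accepts} if it reaches $(s_f,\varepsilon)$ for a designated state $s_f$.

Queue automata simulate Turing machines by cycling the tape through the queue (cf.\ \cite{Minsky}). We can therefore fix an automaton, a state $s_0$ and a computable sequence of words $w_e$ with the following properties. The run from $(s_0,w_e)$, which we call \emph{run $e$}, accepts iff the $e$-th Turing machine halts on empty input with output $0$. It is finite whenever that machine halts. Hence the set of accepting runs is r.e.-complete and recursively inseparable from the set of finite non-accepting runs.

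The \emph{left markers} are the states and the pairs $\tau$ in the domain of $\delta$. There are two \emph{right markers} $\mu_0,\mu_1$. Markers are letters outside $\Gamma$. A \emph{position} is a word $\ell w\mu$ consisting of a left marker, a word $w\in\Gamma^*$ and a right marker. For $\tau=(s,c)$ with $\delta(\tau)=(s',h)$, and for every state $s''$, there are moves
\[
sc\,w\,\mu_0\to\tau\,w\,\mu_0,\qquad
\tau\,w\,\mu_0\to\tau\,w\,h\mu_1,\qquad
\tau\,w\,\mu_1\to s'\,w\,\mu_1,\qquad
s''w\,\mu_1\to s''w\,\mu_0 .
\]
Each position has at most one successor, and four moves perform one step of the automaton. Put $\pi_e=s_0w_e\mu_0$. Then $s_f\mu_0$ is reachable from $\pi_e$ iff run $e$ accepts, and only finitely many positions are reachable if the run is finite. Each of the finitely many move schemes is a \emph{left move} $\ell g\,w\,\mu\to\ell'w\,\mu$ or a \emph{right move} $\ell\,w\,\mu\to\ell\,w\,h\mu'$, with $g,h\in\Gamma^*$.

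A move changes one end of the word but also tests the marker at the other end. We replace this test by a second premise. Introduce a new letter $\tilde m$ for each marker $m$, and consider the following triples of words, where $c$ ranges over $\Gamma$.
\begin{center}
\begin{tabular}{ll}
\emph{left rules:} & $(\ell g;\ \ell',\ \tilde\mu)$ for each left move, and all $(\tilde\mu c;\ \tilde\mu,\ \tilde\mu)$;\\[2pt]
\emph{right rules:} & $(\mu;\ h\mu',\ \tilde\ell)$ for each right move, and all $(c\tilde\ell;\ \tilde\ell,\ \tilde\ell)$.
\end{tabular}
\end{center}
The \emph{seeds} are $s_f\mu_0$ and all the words $\tilde\mu\mu$ and $\ell\tilde\ell$.

Write the two roles as $0$ and $1$. Number the letters introduced so far from $1$ to $k$, and identify letter $i$ with the codeword $00\,1^i\,0\,1^{k+1-i}$. The codewords have equal length, end in $1$, and contain $00$ only at the beginning. So distinct occurrences of codewords never overlap. Every binary word therefore splits uniquely into its occurrences of codewords and leftover bits, and attaching codewords at either end does not affect this splitting. We may thus argue letter by letter, treating leftover bits as additional letters.

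Call $Z\subseteq\{0,1\}^*$ \emph{saturated} if it contains the seeds, contains every word that has a contiguous subword in $Z$, and satisfies, for all $w\in\{0,1\}^*$,
\begin{align*}
u_1w,\ u_2w\in Z&\ \Longrightarrow\ vw\in Z&&\text{for each left rule }(v;u_1,u_2),\\
wu_1,\ wu_2\in Z&\ \Longrightarrow\ wv\in Z&&\text{for each right rule }(v;u_1,u_2).
\end{align*}

\begin{lemma}\label{lem:words}
If run $e$ accepts, every saturated set contains $\pi_e$. Otherwise some saturated set omits $\pi_e$, and this set can be chosen regular if the run is finite.
\end{lemma}

\begin{proof}
Let $Z$ be saturated. By induction on $w\in\Gamma^*$, it contains all the words $\tilde\mu w\mu$ and $\ell w\tilde\ell$. The rule of a move then shows that a position is in $Z$ whenever its successor is. If the run accepts, we go back from the seed $s_f\mu_0$ to $\pi_e$.

Suppose the run does not accept. Let $Z_0$ consist of the positions not reachable from $\pi_e$ and of the words $\tilde\mu w\mu$ and $\ell w\tilde\ell$ with $w\in\Gamma^*$. Each word of $Z_0$ has its first and last letters outside $\Gamma$ and all others in $\Gamma$. Let $Z$ be the set of binary words with a contiguous subword in $Z_0$. It contains the seeds and omits $\pi_e$, and it is regular if the run is finite. We check the rules. If $w\in Z$ there is nothing to prove, so let $w\notin Z$.

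\textbf{Left rules.} Each has a premise $\tilde\mu w\in Z$. As $w\notin Z$, a prefix of $\tilde\mu w$ is in $Z_0$, so $w=w_1\mu w_2$ with $w_1\in\Gamma^*$. Then $\tilde\mu cw$ has the prefix $\tilde\mu cw_1\mu\in Z_0$, which settles the rules of the second form. For the rule of a move we also have $\ell'w\in Z$. The prefix of this word that lies in $Z_0$ can only be $\ell'w_1\mu$, so this position is unreachable. Its predecessor $\ell gw_1\mu$ is then unreachable too, and $\ell gw\in Z$.

\textbf{Right rules.} Each has a premise $w\tilde\ell\in Z$, which gives $w=w_2\ell w_1$ with $w_1\in\Gamma^*$. Hence $wc\tilde\ell\in Z$. For the rule of a move we also have $wh\mu'\in Z$. No word of $Z_0$ ends inside $h$, so a suffix of $wh\mu'$ is in $Z_0$, and it can only be $\ell w_1h\mu'$. This position is unreachable, hence so is $\ell w_1\mu$, and $w\mu\in Z$.
\end{proof}

\subsection{From rules to ABoxes}

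Let $\mathsf T$ and $\mathsf F$ be concept names. We use the notations $C\cdot w$ and $[w]C$ also for concepts. In \LEI{} both are available for every word $w$, and this is the only place where inverses are needed. Put
\begin{align*}
C_\bot&=\mathsf F\ \vee\bigvee_{z\text{ a seed}}\mathsf T\cdot z\ \vee\bigvee_{(v;u_1,u_2)\text{ a right rule}}\bigl([u_1]\mathsf F\wedge[u_2]\mathsf F\bigr)\cdot v,\\
C_\top&=\mathsf T\ \wedge\bigwedge_{(v;u_1,u_2)\text{ a left rule}}[v]\bigl(\mathsf T\cdot u_1\vee\mathsf T\cdot u_2\bigr),\\
\A_e&=\{\,b:C_\top,\ \ b':C_\top,\ \ y::C_\bot,\ \ y'::C_\bot,\ \ b\,I\,y',\ \ b'\,I\,y,\ \ \neg(b:[\pi_e]\mathsf F)\,\}.
\end{align*}
Only the last assertion depends on $e$.

\begin{lemma}\label{lem:sound}
If run $e$ accepts, then $\A_e\models q_3$.
\end{lemma}

\begin{proof}
Suppose there is a countermodel. An object $a\le C_\bot$ would give the match $b\,I\,y'$, $a\,I\,y'$, $a\,I\,y$. A feature $x\ge C_\top$ would give the match $b\,I\,x$, $b'\,I\,x$, $b'\,I\,y$. By \eqref{eq:witness}, $C_\bot=\bot$ and $C_\top=\top$. In particular, $\mathsf F=\bot$ and $\mathsf T=\top$.

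We show that $Z=\{w\in\{0,1\}^*\mid\top\cdot w=\bot\}$ is saturated. It contains the seeds. If $w\in Z$, then $\top\cdot w_1ww_2\le\top\cdot ww_2=\bot$. For a left rule we have $\top\cdot v\le\top\cdot u_1\vee\top\cdot u_2$, and so
\[
\top\cdot vw\le\top\cdot u_1w\vee\top\cdot u_2w .
\]
For a right rule, $wu_1,wu_2\in Z$ means $\top\cdot w\le[u_1]\bot\wedge[u_2]\bot$, and then $\top\cdot wv\le C_\bot=\bot$.

By Lemma~\ref{lem:words}, $\top\cdot\pi_e=\bot$. Hence $b\le[\pi_e]\mathsf F$, contrary to the last assertion of $\A_e$.
\end{proof}

\begin{lemma}\label{lem:complete}
If run $e$ does not accept, then $\A_e$ has a model in which $q_3$ fails. If the run is also finite, there is a finite such model.
\end{lemma}

\begin{proof}
Take a saturated $Z$ with $\pi_e\notin Z$. Then $\varepsilon\notin Z$. The objects are $b$, $b'$ and the binary words outside $Z$. The features are $y$, $y'$ and a second copy of these words. Let $\underline a$ be the word of an element $a$, where the four named elements have the word $\varepsilon$. For $r\in\{0,1\}$, put
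\[
a\,I\,x\iff\underline a\,\underline x\in Z\ \text{ or }\ (a,x)\in\{(b,y'),(b',y)\},\qquad
a\,r\,x\iff\underline a\,r\,\underline x\in Z .
\]
The $I$-row of $b$ is $\{y'\}$ and the $I$-column of $y'$ is $\{b\}$. A match of $q_3$ would thus need $x=y'$, $a=b$ and $b\,I\,y$. So $q_3$ fails.

For any word $u$, the set $\{x\mid u\underline x\in Z\}$ is stable: it consists of all features if $u\in Z$, and is the $I$-row of $u$ otherwise. Let $\lambda(u)$ be the concept with this intent. Likewise, let $\rho(v)$ be the concept with extent $\{a\mid\underline av\in Z\}$. The rows and columns of the roles are sets of these forms, so the roles are $I$-compatible. Exactly as for \eqref{eq:lr},
\[
\lambda(u)\le\rho(v)\iff uv\in Z,\qquad\dia r\lambda(u)=\lambda(ur),\qquad[r]\rho(v)=\rho(rv).
\]
The intent of $\lambda(\varepsilon)$ and the extent of $\rho(\varepsilon)$ are empty, so these concepts are $\top$ and $\bot$. Interpret $\mathsf T$ as $\top$ and $\mathsf F$ as $\bot$. Then $\mathsf T\cdot u=\lambda(u)$ and $[v]\mathsf F=\rho(v)$.

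For a seed $z$ we have $\lambda(z)=\bot$. Closure of $Z$ under a right rule gives $\rho(u_1)\wedge\rho(u_2)\le\rho(v)=[v]\bot$. Hence $C_\bot=\bot$. Closure under a left rule gives $\lambda(v)\le\lambda(u_1)\vee\lambda(u_2)$. Hence $C_\top=\top$. Finally, $b\not\le\rho(\pi_e)$ because $\pi_e\notin Z$. So all assertions of $\A_e$ hold.

If the run is finite, choose $Z$ regular and replace words by their classes in the finite syntactic monoid of $Z$. All the definitions above depend only on these classes.
\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:complete} show that $\A_e\models q_3$ iff run $e$ accepts, so entailment is r.e.-hard. The set of $e$ for which $q_3$ holds in all finite models of $\A_e$ separates the accepting runs from the finite non-accepting ones, so it is undecidable. It is co-r.e., and hence differs from $\{e\mid\A_e\models q_3\}$. This proves Theorem~\ref{thm:undec}.\qed

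\section{Examples}\label{sec:ex}

In this section, we illustrate the case distinctions behind our results. As in the movie database of \cite{MW}, read $m\,I\,f$ as ``movie $m$ has feature $f$'' and $m\,r\,f$ as ``users report that $m$ has $f$''.

\fakeparagraph{No universal model.}
Let $\A=\{m\,r\,f\}$, let $g$ be another feature name, and consider the queries $q=\exists a\,(a\,I\,f)$ and $q'=m\,r\,g$. The $r$-row of $m$ is stable, so it contains every feature or lies within an $I$-row. Hence $\A$ entails the disjunction of $q$ and $q'$. It entails neither of them. On the domain $\{m\}$, $\{f,g\}$, taking $I$ empty and $r$ total refutes $q$, while taking $I=r=\{(m,f)\}$ refutes $q'$.

So no model of $\A$ is universal for CQs, and the disjunction property of atoms \cite[Lemma 2]{MW} does not extend to CQs. In particular, the tableau model contains an object $\blacklozenge m$ with feature $f$, and gives the wrong answer to $q$.

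\fakeparagraph{Reasoning by cases within one CQ.}
The ABox
\[
\{\,m\,r\,f_1,\ \ m\,r\,g,\ \ m\,I\,f_0,\ \ m'\,I\,f_1,\ \ m'\,r\,z,\ \ m''\,I\,f_0,\ \ m''\,I\,g\,\}
\]
entails $\exists a\,\exists a'\,\exists x\,(a\,r\,z\AND a\,I\,x\AND a'\,I\,x\AND a'\,I\,g)$: a movie reported to have $z$ shares a feature with a movie that has $g$. If $m\,r\,z$ holds, take $(a,a',x)=(m,m'',f_0)$. If not, some movie $a'$ has both $f_1$ and $g$, and we take $a=m'$ and $x=f_1$. This is the mechanism of formula \eqref{eq:G}.

\section{Conclusion and future work}\label{sec:concl}

We have determined the complexity of CQ and UCQ entailment in \LE{} and \LEI{}, over ABoxes and over acyclic TBoxes, for every nonempty finite set of roles. Conjunctive queries detect whether a concept is trivial. In \LE{}, and with one invertible role, finitely many such facts suffice to build a countermodel. With two invertible roles they simulate arbitrary computations, although ABox consistency stays polynomial.

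\fakeparagraph{Mixed signatures.}
Our results do not cover a language with exactly one invertible role and further roles without inverses. Neither Lemma~\ref{lem:paths} nor Lemma~\ref{lem:gap} applies there.

\fakeparagraph{Tractable queries.}
Theorem~\ref{thm:data} does not describe the polynomial cases syntactically. Such a description, even for tree-shaped queries, would be useful for implementations.

\fakeparagraph{Fuzzy contexts.}
In the logic of \cite{DM}, objects belong to concepts to a degree. It would be interesting to know whether windows can be adapted to that setting.

\appendix
\section{Proof of the dichotomy in Theorem~\ref{thm:data}}\label{app:data}

We use the following published result. Fix a finite relational signature, a finite set of colours, and a finite set of finite structures with coloured elements, called \emph{patterns}. Consider the problem of deciding whether a given finite structure can be coloured so that no pattern maps into it by a colour-preserving homomorphism. This problem is definable in the logic MMSNP, and is therefore in P or NP-complete \cite{FV,Kun,Bulatov,Zhuk}.

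Unfold the TBox, and let $S$ be the fixed set of subconcepts of the query $q$ and of the allowed concepts. Let $k\ge2$ bound the number of variables of $q$. We regard an ABox as given together with a nonempty finite set of individual names that includes those occurring in it. Let $W$ be the window of Lemma~\ref{lem:paths}. It depends on the ABox only through this set of names.

The \emph{colour} of a name $c$ in a model consists of its sort and of the true sequents of $W$ that contain no name other than $c$, with $c$ replaced by a placeholder. The number of possible colours is bounded independently of the ABox. An ABox with coloured names is \emph{realizable} if it has a model in which $q$ fails and every name has its assigned colour.

\begin{lemma}\label{lem:local}
$\A\not\models q$ iff the names of $\A$ can be coloured so that the restriction of $\A$ to every nonempty set of at most $k$ names is realizable.
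\end{lemma}

\begin{proof}
A countermodel provides such a colouring. Conversely, take such a colouring. For each nonempty set $J$ of at most $k$ names, let $\M_J$ realize the restriction to $J$, and let $W_J$ be the window for $J$. Since $k\ge2$, all colours in use agree on the sequents without names.

Let $K_0$ be the union of the colours of all names, with the placeholders filled in. Obtain $K$ by adding the axioms of $\A$ and the conclusions of name rules with premise in $K_0$. The members of $K$ whose names lie in $J$ are exactly those of $K_J=K(\M_J,W_J)$. Passing to a factor introduces no names, so $\up$ and $\widehat{K_J}$ agree on sequents whose names lie in $J$. Each axiom and each instance of a rule involves at most two names. By Lemma~\ref{lem:closed}, $\up$ is therefore closed.

By Lemma~\ref{lem:model}, $\N=\N(W,K)$ satisfies the unnegated assertions of $\A$. Suppose that it satisfies an atom negated in $\A$, or contains a match of $q$. At most $k$ elements are involved, and each contains at most one name. So they are all elements of $\N(W_J,K_J)$ for some $J$. By Lemma~\ref{lem:model}, the sequents of the atoms in question are in $\up$, hence in $\widehat{K_J}$. Lemma~\ref{lem:hom} transfers these atoms to $\M_J$, contradicting the choice of $\M_J$. Thus $\N$ is a countermodel.
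\end{proof}

View an ABox as a relational structure on its names, with one relation symbol for each of the finitely many forms of assertion, negated or not. Take as patterns the non-realizable coloured ABoxes with at most $k$ names, and the single assertions in which some argument has a colour of the wrong sort.

If a coloured ABox maps homomorphically to a realizable one, it is realizable: interpret each name as its image. Hence a colouring avoids all patterns iff it respects the sorts and satisfies the condition of Lemma~\ref{lem:local}.

It remains to compare ABoxes with arbitrary input structures. Structures that use an element in both sorts are recognized in polynomial time and admit no valid colouring. On nonempty structures without facts the answer is constant. In any other structure, isolated elements can be ignored, since they may copy the colour of another element. So non-entailment is polynomially equivalent to the colouring problem for these patterns, and it is in P or NP-complete.\qed

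\end{document}
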